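# Almost all t-perfect graphs are bipartite up to one biclique and have a linear-size extended formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The trivial, edge and odd cycle inequalities describe the stable set polytope precisely for the $t$-perfect graphs. We determine the typical structure and the asymptotic number of these graphs. All but an exponentially small fraction of the labelled $t$-perfect graphs on $n$ vertices arise from a bipartite graph by inserting one complete bipartite graph into one of its sides. Every graph of this form is strongly $t$-perfect and 3-colourable. If it has $m$ edges, its stable set polytope has an extended formulation with at most $2m+4n$ inequalities, compared with order $mn$ for the general odd cycle formulations. The structure theorem also holds for $G(n,p)$ conditioned on $t$-perfection, for every fixed $p\in(0,1)$, and the shape of the inserted graph changes abruptly at $p=1/2$.

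*Keywords:* Stable set, Odd cycle inequalities, $t$-perfect graph, Extended formulation, Asymptotic enumeration

## 1. Introduction

All graphs in this paper are simple and undirected. For a graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $m$ edges, $\mathrm{STAB}(G)$ denotes the convex hull of the incidence vectors of its stable sets. It is contained in the *odd cycle polytope* $P^{OC}(G)$, which is given by

$$0\le x_i\le 1\qquad\forall i\in V,\tag{1}$$

$$x_i+x_j\le 1\qquad\forall ij\in E,\tag{2}$$

$$\sum_{i\in C}x_i\le\frac{|C|-1}{2}\qquad\forall\text{ odd cycles }C.\tag{3}$$

Yannakakis [22] found an extended formulation of $P^{OC}(G)$ of size $O(mn)$. De Vries and Perscheid [8] reduced it to $2n^2$ variables and $4mn+2n$ inequalities and tested it on random graphs $G(n,p)$. These programs solve the stable set problem for all weights if and only if $P^{OC}(G)=\mathrm{STAB}(G)$, in which case $G$ is called *$t$-perfect*. De Vries and Perscheid remark that such graphs are scarce. We ask how many there are, what they look like, and how large a formulation they need.

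The study of $t$-perfection goes back to Chvátal [7]. Known examples include the *almost bipartite* graphs, which become bipartite when one vertex is deleted (Fonlupt and Uhry [11]). Gerards and Shepherd [14] characterized the graphs whose subgraphs are all $t$-perfect. For the whole class, neither a structural description nor a polynomial recognition algorithm is known, see [4, 5]. It is also open whether (1)–(3) is totally dual integral for every $t$-perfect graph, see Schrijver [20, Chapter 68], and whether every $t$-perfect graph is 4-colourable. Chudnovsky et al. [6] proved the first constant bound on the chromatic number, and Novaković and Weltge [18] lowered it to 130.

For perfect graphs, the typical structure was determined by Prömel and Steger [19] and refined by McDiarmid and Yolov [16]. For $t$-perfect graphs, the closest results known to us are general theorems on hereditary classes by Alekseev [1], Bollobás and Thomason [3], and Alon et al. [2]. They show that there are $2^{(1/4+o(1))n^2}$ such graphs. This precision does not distinguish bipartite graphs, almost bipartite graphs, and the following larger class.

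**Definition 1.1.** *A* layout *of $G$ is a partition $(A,B_0,B_1,B_2)$ of $V$, with empty parts allowed, such that $A$ is stable and the edges inside $B:=B_0\cup B_1\cup B_2$ are exactly all pairs between $B_1$ and $B_2$. We require that $B_1$ and $B_2$ are both empty or both nonempty. A graph with a layout is called a* bipartite-plus-biclique graph*, or* BB-graph *for short.*

Almost bipartite graphs are the case $|B_1|\le1$. We show in Section 2 that every BB-graph is $t$-perfect. Our main result is that there are hardly any other $t$-perfect graphs.

**Theorem 1.2.** *Fix $p\in(0,1)$ and let $G$ be distributed as $G(n,p)$ conditioned on being $t$-perfect. Then $G$ is a BB-graph with probability $1-e^{-\Omega(n)}$. Moreover, the following holds with probability $1-o(1)$.*

*(a) If $p<1/2$, then $G$ is almost bipartite.*

*(b) If $p=1/2$, then $G$ has a layout with $|B_i|=(1/6+o(1))n$ for $i=0,1,2$.*

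*(c) If $p>1/2$, then $G$ has a layout with $B_0=\emptyset$ and is perfect.*

*All statements remain true if we only condition on the $t$-perfection of the induced subgraphs with at most 12 vertices.*

The case $p=1/2$ is the uniform distribution on labelled $t$-perfect graphs.

**Corollary 1.3.** *The number of $t$-perfect graphs on $\{1,\dots,n\}$ is*

$$\Big(\frac12+o(1)\Big)\sum_{k=0}^n\binom nk\,3^k\,2^{k(n-k)}.$$

*All but a fraction $e^{-\Omega(n)}$ of them are strongly $t$-perfect and 3-colourable, and have a stable set polytope with an extended formulation on $2n+1$ variables and at most $2m+4n$ inequalities.*

Section 3 collects the forbidden subgraphs that we use. Section 4 contains the structural part of the proof, and Section 5 completes the count.

## 2. Bipartite graphs with one additional biclique

### 2.1. An extended formulation

Fix a layout of $G$. We define

$$Q(G):=\{(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R:(x,y,z)\text{ satisfies (1) and (4)–(6)}\}$$

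with

$$y_a\le y_b,\qquad y_b+x_b\le y_a+1-x_a\qquad\forall ab\in E,\ a\in A,\ b\in B,\tag{4}$$

$$z-1\le y_b,\qquad y_b+x_b\le0\qquad\forall b\in B_1,\tag{5}$$

$$0\le y_b,\qquad y_b+x_b\le z\qquad\forall b\in B_2.\tag{6}$$

The proof below turns potentials into arcs on a circle. This is a familiar device, cf. Gerards [12] and Gijswijt [15].

**Theorem 2.1.** *For a BB-graph $G$, the polyhedron $Q(G)$ is an extended formulation of $\mathrm{STAB}(G)$. For every positive integer $k$, each integral vector in $k\cdot\mathrm{STAB}(G)$ is a sum of $k$ incidence vectors of stable sets.*

*Proof.* Let $x$ be the incidence vector of a stable set. This set misses $B_1$ or $B_2$. In the first case, $y=0$ and $z=1$ satisfy (4)–(6). In the second case, we take $z=0$, $y_b=-x_b$ for $b\in B$, and $y_a=x_a-1$ for $a\in A$.

Conversely, let $(x,y,z)\in Q(G)$ be such that $\hat x:=kx$ is integral. For fixed $\hat x$, the system (4)–(6) multiplied by $k$ bounds single variables and differences of two variables by integers. By total unimodularity it has an integral solution $(\hat y,\hat z)$.

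Assign to $b\in B$ the residues modulo $k$ of the integers in $[\hat y_b,\hat y_b+\hat x_b)$. Assign to $a\in A$ the residues that do not occur in $[\hat y_a,\hat y_a+k-\hat x_a)$. Every vertex $i$ receives exactly $\hat x_i$ residues. By (4), the ends of an edge between $A$ and $B$ share no residue. By (5) and (6), the vertices of $B_1$ and $B_2$ use disjoint parts of $[\hat z-k,\hat z)$, so they share no residue either. Hence each residue defines a stable set, and the incidence vectors of these sets sum to $\hat x$.

The projection of $Q(G)$ is a rational polytope, so both claims follow. □

**Remark 2.2.** *The formulation $Q(G)$ has $2n+1$ variables and at most $2m+4n$ inequalities. The sets $A$, $B_0\cup B_1$ and $B_2$ form a 3-colouring.*

### 2.2. Total dual integrality

For $c\in\mathbb Z_+^n$, a *$c$-cover* is a multiset of vertices, edges and odd cycles in which each vertex $i$ occurs at least $c_i$ times. Vertices and edges cost 1, and an odd cycle $C$ costs $(|C|-1)/2$. A graph is *strongly $t$-perfect* if for every $c$ there is a $c$-cover whose cost equals the maximum $c$-weight of a stable set. By LP duality, this implies $t$-perfection.

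Gerards [13] proved strong $t$-perfection for all graphs without an odd $K_4$, that is, without a subdivision of $K_4$ in which all four triangles become odd cycles. This includes the almost bipartite graphs.

**Theorem 2.3.** *Every BB-graph is strongly $t$-perfect.*

*Proof.* Let $\mathrm{opt}$ be the maximum $c$-weight of a stable set. Construct $G^*$ by deleting the edges between $B_1$ and $B_2$ and adding two adjacent vertices $s$ and $t$, where $s$ is joined to all of $B_1$ and $t$ to all of $B_2$. Give both new vertices an integral weight $K>\sum_i c_i$. The optimum in $G^*$ is then $\mathrm{opt}+K$. Deleting the edge $st$ makes $G^*$ bipartite, so $G^*$ has a cover of cost $\mathrm{opt}+K$.

Let $j$ members of this cover contain the edge $st$. We discard the copies of $st$ itself. Each odd cycle contains a path $b_1stb_2$, which we replace by the edge $b_1b_2$ of $G$. This saves $j$.

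If $j<K$, then at least $K-j$ remaining members are of the form $s$ or $sb_1$, and at least $K-j$ are of the form $t$ or $tb_2$. We form $K-j$ pairs with one member of each kind. The vertices of $G$ in such a pair are covered by one edge or vertex of $G$, which saves another $K-j$.

Removing $s$ and $t$ from all other members leaves a $c$-cover of $G$ of cost at most $\mathrm{opt}$. □

**Remark 2.4.** *In polynomial time one can find a layout or decide that none exists.* Indeed, if $G$ is not bipartite, guess an edge $b_1b_2$ with $b_i\in B_i$. The part of a vertex of $B$ is determined by its adjacency to $b_1$ and $b_2$. Thus every vertex has at most two possible parts, and the remaining conditions form a 2-SAT instance.

## 3. Small t-imperfect graphs

A *$t$-contraction* contracts all edges at a vertex whose neighbourhood is stable. Vertex deletions and $t$-contractions preserve $t$-perfection [14]. Odd wheels, including $K_4$, are not $t$-perfect, see [6, Lemma 2.2].

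**Lemma 3.1.** *None of the following graphs is $t$-perfect:*

*(a) $K_4$ with some (possibly none) of its edges replaced by paths of length three;*

*(b) an odd cycle with one further vertex that is adjacent to three consecutive vertices of the cycle, and possibly to others;*

*(c) a triangle with one further vertex that is joined to its three corners by internally disjoint paths of length two.*

*Proof.* The graphs in (a) and (c) can be $t$-contracted to $K_4$. In (b), the neighbours of the further vertex divide the cycle into paths. At least two of these have odd length, so at least three do. Repeated $t$-contractions at vertices of degree two therefore yield an odd wheel. □

Let $\mathcal L$ be the class of graphs in which every induced subgraph with at most 12 vertices is $t$-perfect. To find induced subgraphs, we use a standard greedy embedding, cf. Erdős and Hajnal [9].

**Lemma 3.2.** *Let $F$ be a graph on $\{1,\dots,r\}$, let $0<d<1$, and let $P_1,\dots,P_r$ be disjoint nonempty vertex sets of $G$. Suppose that for all $i<j$ and all subsets of $P_i$ and $P_j$ of relative size at least $d^r/r$, at least a fraction $d$ of the pairs between the subsets have the same adjacency as $i,j$ in $F$. Then $G$ contains an induced copy of $F$ whose $i$-th vertex lies in $P_i$.*

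*Proof.* We choose the vertices in order. After $i$ steps, we keep a candidate set of relative size at least $d^i$ in each later $P_j$. In step $i$, for each $j>i$, fewer than $d^r|P_i|/r$ vertices of $P_i$ have the required adjacency to less than a fraction $d$ of the candidates in $P_j$. Hence some candidate in $P_i$ is suitable for all $j>i$. □

The *density* between two disjoint sets is the fraction of pairs between them that are edges.

**Lemma 3.3.** *For every $d\in(0,1/2]$ there is $\varepsilon_0>0$ with the following property. No graph in $\mathcal L$ has three disjoint vertex sets of size at least $1/\varepsilon_0$ such that the density lies in $[d,1-d]$ between all subsets of relative size at least $\varepsilon_0$ of any two of them.*

*Proof.* Let $\sigma>0$ be small in terms of $d$. In a $K_4$-free graph, every set $P$ has a subset $P'$ with $|P'|\ge\sigma^2|P|$ that induces maximum degree at most $\sigma|P'|$. To find it, pass to the neighbourhood of a vertex of too large degree as long as there is one. After two such steps the set is stable.

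Apply this to the three sets and split each resulting subset into halves. The graph $K_4$ with one edge replaced by a path of length three has a 3-colouring with classes of size two. For small $\varepsilon_0$, Lemma 3.2 finds an induced copy of it in the six halves, contrary to Lemma 3.1(a). □

## 4. The structure of t-perfect graphs

We first find an approximate bipartition. We then discard the graphs in which one vertex has an improbable neighbourhood, and show that every remaining graph is a BB-graph. Bounding discarded graphs by removing a vertex is the method of Erdős, Kleitman and Rothschild [10].

### 4.1. Weights and constants

Let $\lambda:=p/(1-p)$. The *weight* of a graph with $m$ edges is $\lambda^m$, which is proportional to its probability in $G(n,p)$. We put

$$\mu:=\ln(1+\lambda),\quad \nu:=\max\{0,\ln\lambda\},\quad \beta:=\frac{\mu}{4\mu-\nu},\quad \alpha:=1-2\beta,\quad \kappa:=\mu\beta .$$

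Then $\nu<\mu$, $\beta<1/3<\alpha\le1/2$, and

$$2\mu\beta=\mu\alpha+\nu\beta=2\kappa.\tag{7}$$

For $p\le1/2$ we have $\nu=0$ and $\alpha=1/2$. Define $q(s_0,s_1,s_2):=\mu s_0(s_1+s_2)+\nu s_1s_2$. If $s_0+s_1+s_2=1$, then

$$q(s_0,s_1,s_2)=\kappa-\Big(\mu-\frac\nu4\Big)(s_0-\alpha)^2-\frac\nu4(s_1-s_2)^2.\tag{8}$$

Let $\rho:=\min\{p,1-p\}/2$ and $\delta:=\rho^8/40$. We choose constants

$$\delta\gg\xi\gg\zeta\gg\eta\gg\tau\gg\theta\gg d\gg\varepsilon>0,$$

each sufficiently small in terms of $p$ and its predecessors, and let $n$ be large.

Two standard estimates are used repeatedly. An $N$-set has at most $e^{h(t)N}$ subsets of size at most $tN$, where $t\le1/2$ and $h(t):=-t\ln t-(1-t)\ln(1-t)$. By Hoeffding's inequality, a binomial variable with $N$ trials deviates from its mean by $tN$ or more with probability at most $2e^{-2t^2N}$.

### 4.2. An approximate bipartition

**Lemma 4.1.** *Colour the pairs of a set of $k\ge1/\varepsilon$ points grey, black or white, and give them the values $\mu$, $\nu$ and $0$, respectively. Suppose that there is no grey triangle and that any four points span a white pair. Then the total value $w$ is at most $\kappa k^2$.*

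*If $w\ge(\kappa-\theta)k^2$, then there is a partition $I,J_1,J_2$ of the points whose sizes differ by at most $\tau k$ from $\alpha k,\beta k,\beta k$, such that the following holds with at most $\tau k^2$ exceptional pairs. The grey pairs are exactly those between $I$ and $J_1\cup J_2$ and, if $\nu>0$, the black pairs are exactly those between $J_1$ and $J_2$.*

*Proof.* Let $w_{ij}$ be the value of the pair $ij$. Following Motzkin and Straus [17], we maximize $\sum_{i<j}w_{ij}s_is_j$ over the standard simplex. The objective is linear when mass is shifted within a white pair. Hence a maximizer of minimal support spans no white pair and has at most three points. By (8) the maximum is at most $\kappa$, so $w\le\kappa k^2$.

Suppose that $\nu>0$ and no triangle has two grey pairs and one black pair. Then the same argument bounds $w/k^2$ by the maximum of $q-(\mu-\nu)s_0s_2$ on the simplex. By (8) this is a constant $\kappa'<\kappa$.

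Now let $w\ge(\kappa-\theta)k^2$. The degree of a point is the total value of the pairs containing it. Repeatedly delete a point of degree less than $2\kappa-\sqrt\theta$ times the current number of points. After $t$ deletions, the remaining value is at least

$$\kappa(k-t)^2-\theta k^2+t(\sqrt\theta k/2-\kappa).$$

By the first claim, the process stops with $t\le3\sqrt\theta k$. We work with the remaining points.

If $\nu=0$, take a grey pair. The grey neighbourhoods of its two points are disjoint, span no grey pair, and each have at least $(1/2-O(\sqrt\theta))k$ points. Call one of them $I$ and split the other into halves $J_1,J_2$.

If $\nu>0$, then $\kappa'<\kappa$ implies that there are points $i,j,l$ with $ij$ and $il$ grey and $jl$ black. Any other point $u$ forms a white pair with one of them. If $ui$ is grey, then neither $uj$ nor $ul$ is grey. From (7) and $(\alpha-\beta)(\mu-\nu)>0$ we obtain

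$$\alpha w_{ui}+\beta w_{uj}+\beta w_{ul}\le2\kappa,$$

with equality only if $(w_{ui},w_{uj},w_{ul})$ is $(0,\mu,\mu)$, $(\mu,0,\nu)$ or $(\mu,\nu,0)$. Let $I,J_1,J_2$ be the sets of points of these three types. Summing over $u$ and using the degree bounds for $i,j,l$ shows that they contain all but $O(\sqrt\theta)k$ points. Each of the three sets spans only white pairs, by the condition on four points. The set $J_1\cup J_2$ spans no grey pair, since it lies in the grey neighbourhood of $i$.

In both cases, add all unassigned and deleted points to $I$. A pair that avoids these points has at most the value prescribed in the lemma. Hence

$$w\le q(|I|,|J_1|,|J_2|)+O(\sqrt\theta)k^2-c\,e,$$

where $e$ is the number of exceptional pairs and $c>0$ depends only on $p$. Now (8) gives the bounds on $e$ and on the sizes. □

**Definition 4.2.** *A* split *of $G$ is a partition of $V$ into two sides $X,Y$ with the following properties.*

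*(S1) $\big||X|-\alpha n\big|\le\eta n$.*

*(S2) The density between any $P\subseteq X$ and $P'\subseteq Y$ of size at least $\eta n$ lies in $[\rho,1-\rho]$.*

*(S3) If $p\le1/2$, then for all but $\eta n$ vertices $v$ there is $u\ne v$ such that $N(u)$ and $N(v)$ differ in at most $\eta n$ vertices of the side containing $v$. If $p>1/2$, then $Y$ has a partition $Y_1,Y_2$ with $\big||Y_i|-\beta n\big|\le\eta n$ such that $G[X]\cup G[Y]$ differs in at most $\eta n^2$ pairs from the complete bipartite graph between $Y_1$ and $Y_2$.*

Both sides of a split have at least $n/3$ vertices.

**Lemma 4.3.** *The graphs of $\mathcal L$ on $V$ without a split have total weight at most $e^{(\kappa-\theta/4)n^2}$.*

*Proof.* We apply Szemerédi's regularity lemma [21]. It gives a partition $V_0,\dots,V_k$ with $1/\varepsilon\le k=O(1)$, $|V_0|\le\varepsilon n$ and $|V_1|=\dots=|V_k|=:s$, in which all but $\varepsilon k^2$ pairs of the classes $V_1,\dots,V_k$ are regular. Here a pair is regular if its density changes by at most $\varepsilon$ on passing to subsets of relative size at least $\varepsilon$.

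Colour a regular pair grey if its density lies in $[d,1-d]$, and black if it is larger. All other pairs are white. By Lemma 3.3 there is no grey triangle. By Lemma 3.2 with $F=K_4$, any four classes span a white pair.

There are $e^{O(n)}$ choices for the partition, the colouring and the set of irregular pairs. Fix one. In the total weight of the corresponding graphs, a grey pair contributes a factor of at most $e^{\mu s^2}$. A black pair contributes at most $e^{(\nu+h(d))s^2}$, and a regular white pair at most $e^{(d\nu+h(d))s^2}$. At most $3\varepsilon n^2$ vertex pairs remain. The total weight is therefore at most

$$\exp\big((w/k^2+\theta/2)n^2\big),\tag{9}$$

even if the edges in grey pairs are left unrestricted. Thus the choices with $w<(\kappa-\theta)k^2$ contribute at most $e^{(\kappa-\theta/3)n^2}$ altogether.

For every other choice, fix $I,J_1,J_2$ as in Lemma 4.1. Let $Y_i$ be the union of the classes in $J_i$, and put $Y:=Y_1\cup Y_2$ and $X:=V\setminus Y$. Then (S1) holds, and so does (S3) for $p>1/2$.

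For $p\le1/2$, modify both sides by making the black pairs complete and deleting all other edges inside the sides. This changes at most $(\tau+d+3\varepsilon)n^2$ vertex pairs. Hence all but $\eta n/2$ vertices lie in at most $\eta n/2$ changed pairs. Any two such vertices of the same class satisfy the condition in (S3), and at most $k+1$ of them have no partner. Thus (S3) holds.

Finally, in the count (9) the edges in grey pairs behave as independent events of probability $p$. All but $2\tau n^2$ vertex pairs between $X$ and $Y$ lie in grey pairs. If $P,P'$ violate (S2), the number of edges between them in grey pairs deviates from its mean by at least $\rho|P||P'|/2$. So (S2) fails with probability at most $4^n\cdot2e^{-\rho^2\eta^2n^2/2}$. As $w\le\kappa k^2$ and $\theta\ll\eta$, these graphs also have total weight at most $e^{(\kappa-\theta/3)n^2}$. □

### 4.3. Single vertices

**Lemma 4.4.** *Let $G'\in\mathcal L$ have vertex set $V\setminus\{v\}$. At most $2e^{h(\xi)n}$ partitions $(X,Y)$ of $V$ are a split of some graph $G$ with $G-v=G'$.*

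*Proof.* Two such partitions $(X,Y)$ and $(X',Y')$ divide $V\setminus\{v\}$ into four cells. Any two cells lie on different sides of one of the splits. By (S2) and Lemma 3.3 applied to $G'$, at least two cells have fewer than $\xi n/3$ vertices. By (S1), two such cells do not lie in a common side. Hence $X'$ differs from $X$ or from $Y$ in at most $\xi n$ vertices. □

Let $(X,Y)$ be a split of $G$. A subset of $V\setminus\{v\}$ is *$v$-definable* if it is a Boolean combination of $X\setminus\{v\}$ and at most six neighbourhoods in $G-v$. Given $X$ and $G-v$, there are $O(n^6)$ such sets.

**Definition 4.5.** *A vertex $v$* fits *the side $S\in\{X,Y\}$ if $N(v)\cap S$ differs from some $v$-definable set in at most $\xi n$ vertices and*

$$\nu\,|N(v)\cap S|+\mu\,|V\setminus S|\le(2\kappa+\xi)n.\tag{10}$$

*It is* biased *if it fits a side $S$ and there is a $v$-definable set $W\subseteq V\setminus S$ with $|W|\ge\delta n$ and $|N(v)\cap W|/|W|\notin[\rho,1-\rho]$.*

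The vertex $v$ need not belong to $S$. For $p\le1/2$, inequality (10) follows from (S1). Let $L_n$ be the total weight of the graphs of $\mathcal L$ on $n$ labelled vertices.

**Lemma 4.6.** *The graphs of $\mathcal L$ on $V$ that have a split with a biased vertex have total weight at most $e^{(2\kappa-\rho^2\delta)n}L_{n-1}$.*

*Proof.* Choose $v$ and $G-v$, then the split, the side $S$ and the two definable sets. There remain at most $e^{h(\xi)n}$ choices for $N(v)\cap S$, each contributing a factor of at most $e^{\nu|N(v)\cap S|}$. By Hoeffding's inequality, the choices for $N(v)\setminus S$ together contribute at most $2e^{\mu|V\setminus S|-2\rho^2\delta n}$. With Lemma 4.4 and (10), the total weight is at most

$$n^{O(1)}\exp\big((2\kappa+\xi+2h(\xi)-2\rho^2\delta)n\big)L_{n-1}.$$

The claim follows from $\xi\ll\delta$. □

**Lemma 4.7.** *Let $G\in\mathcal L$ have a split. Then all but $2\sqrt\eta\,n$ vertices fit the side that contains them. If $p>1/2$, then every vertex fits some side.*

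*Proof.* For $p\le1/2$ this follows from (S3). Let $p>1/2$. All but $2\sqrt\eta\,n$ vertices lie in at most $\sqrt\eta\,n$ of the exceptional pairs of (S3). Using such a vertex of $Y_{3-i}$, we see that $Y_i$ differs from a $v$-definable set in at most $\zeta n$ vertices, for every $v$.

By (7), a vertex $v$ therefore fits $X$ if it has at most $\zeta n$ neighbours in $X$. It fits $Y$ if $N(v)\cap Y$ differs from one of $\emptyset,Y_1,Y_2$ in at most $3\zeta n$ vertices. This gives the first claim.

Suppose that $v$ fits neither side. Then it has more than $\zeta n$ neighbours in $X$. If it had at least $\zeta n$ neighbours in both $Y_1$ and $Y_2$, then (S2), (S3) and Lemma 3.2 would give a triangle in $N(v)$. So we may assume that it has fewer than $\zeta n$ neighbours in $Y_1$. Since it does not fit $Y$, it has at least $\zeta n$ neighbours and $\zeta n$ non-neighbours in $Y_2$.

Again by Lemma 3.2, we find vertices $b_1\in Y_2\cap N(v)$, $b_2\in Y_1\setminus N(v)$, $b_3\in Y_2\setminus N(v)$ and $a,a'\in X\cap N(v)$ such that $vb_1b_2b_3a$ is an induced 5-cycle and $a'$ is adjacent to $b_1$ and $b_2$. This contradicts Lemma 3.1(b). □

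### 4.4. The exact structure

**Theorem 4.8.** *If $G\in\mathcal L$ has a split without a biased vertex, then $G$ is a BB-graph.*

*Proof.* Put a vertex into $A$ if it fits $X$ and into $B$ if it fits $Y$. If it fits both, decide according to the side that contains it. Let $Z$ be the set of remaining vertices. By Lemma 4.7, all but $2\sqrt\eta\,n$ vertices lie in $(A\cap X)\cup(B\cap Y)$, and $Z$ is empty unless $p\le1/2$. In particular, $|A|,|B|\ge0.3n$. Everything below also holds with $(A,X)$ and $(B,Y)$ interchanged.

The *trace* of a vertex $u$ on a set $U$ is $N(u)\cap U$. A set is *large* if it has at least $\zeta n$ vertices. We record three properties.

**(P1)** *Let $U\subseteq B$ with $|U|\le4$. Let $A'$ consist of the vertices of $A$ with a given trace on at most three vertices outside $U$. If $|A'|\ge\rho^4n/20$, then each subset of $U$ is the trace of at least $\rho^4|A'|/2$ vertices of $A'$.*

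Start with the vertices of $X$ that have the given trace, and impose the desired adjacency to the vertices $u\in U$ one at a time. The current set, with $u$ removed, is $u$-definable. Since $u$ fits $Y$ and is not biased, each step retains at least a fraction $\rho$ of it, so its size never drops below $\delta n$. Passing between $A$ and $X$ loses only $O(\sqrt\eta)n$ vertices.

**(P2)** *Let $A^*\subseteq A$ and $B^*\subseteq B$ be stable. Given at most eight large sets, not necessarily different and each contained in $A^*$ or $B^*$, we can choose distinct representatives with any prescribed adjacency between those in $A^*$ and those in $B^*$. Four given vertices can be avoided.*

Shrink the sets to disjoint subsets of $A\cap X$ or $B\cap Y$ of size at least $\zeta n/10$, and apply (S2) and Lemma 3.2.

**(P3)** *Let $v\in Z$ and let $U$ be a set of at most two other vertices. For some trace on $U$, the vertices of $A$ with this trace include at least $\xi n/5$ neighbours and at least $\xi n/5$ non-neighbours of $v$.*

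Otherwise, $N(v)\cap X$ differs in at most $\xi n$ vertices from a union of trace classes of $X\setminus\{v\}$. As $p\le1/2$, the vertex $v$ would fit $X$.

*Step 1: Each of $G[A]$ and $G[B]$ consists of isolated vertices and at most one complete bipartite graph.*

By (P1), a triangle in $A$ or $B$ would have a common neighbour. So both graphs are triangle-free.

Let $U\subseteq B$ with $|U|=4$. We claim that any three traces on $U$ are realized by three pairwise nonadjacent vertices of $A$. If some $a\in A$ has at least $\rho^4n/20$ neighbours in $A$, apply (P1) to the stable set $N(a)\cap A$. Otherwise, choose the vertices greedily, using that each trace occurs at least $\rho^4n/7$ times in $A$.

If $U$ induces a path $u_1u_2u_3u_4$, then the traces $\{u_1,u_4\}$ and $\{u_1,u_2,u_3\}$ give a graph from Lemma 3.1(b). If $U$ induces exactly the two edges $u_1u_2$ and $u_3u_4$, then the traces $\{u_1,u_3,u_4\}$, $\{u_2,u_3\}$ and $\{u_2,u_4\}$ give the graph from Lemma 3.1(c).

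Thus $G[B]$ has at most one component with an edge. This component has no triangle and no induced path on four vertices, so it is complete bipartite. The same holds for $G[A]$.

*Step 2: If $A$ contains an edge $aa'$, then $B$ is stable and $Z=\emptyset$.*

Suppose not. We say that a set *shatters* $U$ if each subset of $U$ is the trace of at least $\zeta n$ of its vertices. We first find an edge $bb'$ outside $A$ and stable sets $A^*\subseteq A$ and $B^*\subseteq B$ such that

- all vertices of $A^*$ have the same trace on $\{a,a'\}$, and $A^*$ shatters $\{b,b'\}$;
- all vertices of $B^*$ have the same trace on $\{b,b'\}$, and $B^*$ shatters $\{a,a'\}$.

By Step 1, the traces $\emptyset$, $\{a\}$ and $\{a'\}$ divide $A$ into three stable classes. If $B$ contains an edge $bb'$, it is divided in the same way. We then take a largest class on each side and apply (P1).

If $B$ is stable, take $b\in Z$, and let $A^*$ be the class given by (P3) for $U=\{a,a'\}$. By (P3) with $U=\emptyset$, the vertex $b$ has at least $\xi n/5$ neighbours in $B$. By (S2), all but $4\eta n$ vertices of $Y$ have density in $[\rho,1-\rho]$ to both $A^*\cap X\cap N(b)$ and $(A^*\cap X)\setminus N(b)$. Let $b'$ be such a vertex in $N(b)\cap B$. Then $A^*$ shatters $\{b,b'\}$. Let $B^*$ be the larger of $B\cap N(b)$ and $B\setminus N(b)$. It shatters $\{a,a'\}$ by (P1).

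After renaming, the common trace of $A^*$ is $\emptyset$ or $\{a\}$, and that of $B^*$ is $\emptyset$ or $\{b\}$. In each case we choose vertices by (P2).

(i) *Both traces are empty.* For each nonadjacent pair $s\in\{a,a'\}$, $t\in\{b,b'\}$, choose a vertex of $B^*$ with trace $\{s\}$ on $\{a,a'\}$ and a vertex of $A^*$ with trace $\{t\}$ on $\{b,b'\}$. We require these two to be adjacent, and allow no other edges between chosen vertices. Together with $a,a',b,b'$, we obtain an induced graph from Lemma 3.1(a) on at most 12 vertices.

(ii) *Exactly one trace is empty*, say that of $A^*$. Choose $b_1,b_2\in B^*$ with traces $\{a\}$ and $\{a'\}$, and a common neighbour $a_1\in A^*\cap N(b)$. Then $ab_1a_1b_2a'$ is an induced 5-cycle, and $b$ is adjacent to $b_1,a_1,b_2$. This contradicts Lemma 3.1(b). The other case is symmetric.

(iii) *The traces are $\{a\}$ and $\{b\}$.* Choose $a_1\in A^*\cap N(b)$, $a_2\in A^*\setminus N(b)$, $b_1\in B^*\cap N(a)$ and $b_2\in B^*\setminus N(a)$ such that $a_1b_1$ and $a_2b_2$ are the only edges among them. If $ab\in E$, then $a,b,a_1,b_1$ form a $K_4$. Otherwise the path $aa_2b_2b$ replaces the missing edge. Both contradict Lemma 3.1(a).

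*Step 3: If $A$ and $B$ are stable, then $|Z|\le1$.*

Let $u,v\in Z$ be different. Let $\mathcal T_A$ be the family of traces on $\{u,v\}$ that occur at least $\zeta n$ times in $A$, and define $\mathcal T_B$ likewise. By (P3), each family contains two traces that differ exactly in $u$ and two that differ exactly in $v$. So each family misses at most one trace.

Suppose that $\{u\}$ lies in both families. By (P2), there is an induced 7-cycle $va_1b_1a_2b_2a_3b_3$ with $a_i\in A$ and $b_i\in B$ in which $b_1,a_2,b_2,a_3$ have trace $\{u\}$. This contradicts Lemma 3.1(b). The same argument applies to $\{v\}$.

After renaming $u$ and $v$, we therefore have $\{u\},\{u,v\}\in\mathcal T_A$ and $\{v\},\{u,v\}\in\mathcal T_B$. The construction in (iii), with $a=u$, $b=v$, $A^*=A\cap N(u)$ and $B^*=B\cap N(v)$, gives a contradiction.

To conclude, if one of $A$ and $B$ contains an edge, then Steps 1 and 2 provide a layout. Otherwise $G$ is almost bipartite by Step 3. □

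## 5. Counting

### 5.1. Random layouts

Let $M_n$ be the total weight of the BB-graphs on $V$. Let $\tilde M_n$ be the same sum with every graph counted once for each of its layouts.

Choose a graph together with a layout, with probability proportional to the weight of the graph. A given layout then has total weight $e^{\mu|A||B|}\lambda^{|B_1||B_2|}$. Given the layout, the edges between $A$ and $B$ occur independently with probability $p$.

**Lemma 5.1.** *We have $\tilde M_n\ge e^{\kappa n^2-O(n)}$. With probability $1-o(1)$, the random layout satisfies $|A|=(\alpha+o(1))n$ and the following.*

*(a) If $p<1/2$, then one of $B_1,B_2$ has one vertex and the other has $\Omega(n)$ vertices.*

*(b) If $p=1/2$, then $|B_i|=(1/6+o(1))n$ for $i=0,1,2$.*

*(c) If $p>1/2$, then $B_0=\emptyset$ and $|B_i|=(\beta+o(1))n$ for $i=1,2$.*

*Proof.* For the lower bound take $|A|=\lfloor\alpha n\rfloor$. Let $B=B_0$ if $p\le1/2$, and split $B$ evenly into $B_1,B_2$ otherwise.

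There are at most $4^n$ layouts, each of weight at most $\exp q(|A|,|B_0|+|B_1|,|B_2|)$. By (8), with probability $1-o(1)$ we have $\big||A|-\alpha n\big|\le n^{2/3}$.

For $p>1/2$, the same argument determines $|B_2|$, and by symmetry $|B_1|$. If $|B_0|=j\ge1$ and $|B_2|\ge n/5$, then moving $B_0$ into $B_1$ multiplies the weight by at least $\lambda^{jn/5}$. Each layout arises in this way at most $n^j$ times. Since $\sum_{j\ge1}(n\lambda^{-n/5})^j=o(1)$, we obtain (c).

For $p=1/2$, all layouts with the same $B$ have equal weight, and (b) follows from the law of large numbers.

Let $p<1/2$ and fix $B$ with $|B|=s=\Theta(n)$. We sum $\lambda^{|B_1||B_2|}$ over the choices of $B_1,B_2$. Those with $|B_1|=1$ contribute $s((1+\lambda)^{s-1}-1)$, and among them $|B_2|$ is binomial with parameters $s-1$ and $p$, conditioned to be positive. The case $|B_2|=1$ is symmetric.

Write $j\le i$ for the sizes of the two sets. The choice with $j=0$ contributes 1. The choices with $2\le j\le\ln^2s$ contribute at most $e^{o(s)}(1+\lambda^2)^s$. For larger $j$ we have $s^{i+j}\lambda^{ij}\le1$, so the rest contributes $O(s^2)$. This proves (a). □

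**Lemma 5.2.** *With probability $1-o(1)$, the random graph has at most four layouts, and exactly two if $p\ge1/2$.*

*Proof.* Fix a layout as in Lemma 5.1, with $B_1=\{v\}$ if $p<1/2$. Union bounds show that the edges between $A$ and $B$ have the following properties with probability $1-o(1)$.

1. Between any subsets of $A$ and $B$ of size at least $\sqrt n$, there is an edge and a non-edge.
2. Every vertex has $\Omega(n)$ neighbours on the other side, and these neighbourhoods are pairwise different.
3. No vertex of $A$ has neighbourhood $B_1$ or $B_2$.

Consider any layout with sides $A',B'$. By the first property, the stable set $A'$ meets $A$ or $B$ in fewer than $\sqrt n$ vertices. Applying the same property to the three parts of $B'$ shows that $B'$ meets $A$ or $B$ in fewer than $3\sqrt n$ vertices. Hence $(A',B')$ agrees with $(A,B)$ or with $(B,A)$ up to $4\sqrt n$ vertices.

In the first case, the second property gives $B\subseteq B'$. A vertex of $A\cap B'$ would have neighbourhood $\emptyset$, $B_1$ or $B_2$ in $B$, which is excluded. So the layout is the given one up to interchanging $B_1$ and $B_2$.

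The second case is impossible for $p\ge1/2$, because $A'$ would meet both $B_1$ and $B_2$. For $p<1/2$ it forces $A\cup\{v\}\subseteq B'$, since each of these vertices has a neighbour in $A'$. A further vertex of $B'$ would have neighbourhood $\emptyset$ or $N(v)\cap A$ in $A$, contrary to the second property. This leaves two more layouts. □

### 5.2. Proof of the main theorem

*Proof of Theorem 1.2.* Lemma 5.2 gives

$$(1/4-o(1))\tilde M_n\le M_n\le\tilde M_n.\tag{11}$$

Adding a new vertex to $A$ multiplies the weight of a layout by $e^{\mu|B|}$. By Lemma 5.1, (7) and (11), we obtain

$$M_n\ge e^{(2\kappa-o(1))n}M_{n-1}\qquad\text{and}\qquad M_n\ge e^{\kappa n^2-O(n)}.$$

On the other hand, Lemmas 4.3 and 4.6 and Theorem 4.8 yield

$$L_n\le M_n+e^{(\kappa-\theta/4)n^2}+e^{(2\kappa-\rho^2\delta)n}L_{n-1}.$$

For large $n$, the ratio $r_n:=L_n/M_n$ therefore satisfies

$$r_n\le1+e^{-\rho^2\delta n/2}(1+r_{n-1}).$$

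It follows that $r_n$ is bounded, and hence that $r_n\le1+e^{-\Omega(n)}$. Every BB-graph is $t$-perfect by Theorem 2.3, and every $t$-perfect graph belongs to $\mathcal L$. This proves the first statement under both conditionings.

By (11), a graph property of probability $o(1)$ in the model of Section 5.1 also has probability $o(1)$ under both conditionings. So Lemma 5.1 gives (a), (b) and the layout in (c).

It remains to show that a BB-graph with $B_0=\emptyset$ is perfect. An induced odd cycle of length at least five would contain an edge of $G[B]$. Its vertices in $B$ would induce a complete bipartite graph, and hence a path with at most three vertices. Two consecutive vertices of the cycle would then lie in $A$, which is impossible. Thus all induced odd cycles are triangles. The inequality (3) for a cycle with a chord follows from (2) and the inequality for a shorter odd cycle. Therefore nonnegativity and clique inequalities describe $\mathrm{STAB}(G)$, which is equivalent to perfection [7]. □

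*Proof of Corollary 1.3.* Let $p=1/2$. Every nonbipartite BB-graph has at least two layouts, so Lemmas 5.1 and 5.2 give $M_n=(1/2+o(1))\tilde M_n$. Counting layouts by $k=|B|$, we have

$$\tilde M_n=\sum_{k=0}^n\binom nk\big(3^k-2^{k+1}+2\big)2^{k(n-k)}.$$

The formula follows from Theorem 1.2. The remaining claims follow from Theorem 1.2 and Section 2. □

### 5.3. Comparison

A uniformly random $t$-perfect graph typically has $\Theta(n^2)$ edges. The formulations of [8, 22] then have $\Theta(n^2)$ variables and $\Theta(n^3)$ inequalities. In $Q(G)$ both numbers are smaller by a factor of order $n$.

Such a graph also lies outside the familiar classes of $t$-perfect graphs. In the model of Section 5.1, with probability $1-o(1)$ it contains an induced claw, an induced 5-cycle and an octahedron $K_{2,2,2}$. The octahedron has a six-vertex graph from Lemma 3.1(a) as a non-induced subgraph. Hence almost no $t$-perfect graph is claw-free, perfect, almost bipartite, or in the class of Gerards and Shepherd [14].

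Finally, Remark 2.4 and an inspection of all subgraphs induced by at most 12 vertices give a polynomial test for $t$-perfection that never errs but may be inconclusive. By Theorem 1.2, the number of graphs on which it is inconclusive is exponentially small even compared with the number of $t$-perfect graphs.

## 6. Conclusion

Almost all graphs for which the odd cycle relaxation is exact consist of a bipartite graph and one additional biclique. For them, a single potential per vertex replaces the all-pairs shortest path variables of the general formulations. The questions of total dual integrality and 4-colourability have a positive answer for all but an exponentially small fraction of the $t$-perfect graphs. Our results do not settle these questions for the remaining graphs, and the proof requires $p$ to be fixed. It would be interesting to know how quickly $p$ may tend to zero before the typical $t$-perfect graph ceases to be almost bipartite.
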